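# Minimax Exponents for Variable Selection in Tobit Models with Uncorrelated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Zhu and Lian proposed hard thresholding for variable selection in Tobit models, with guarantees when the sparsity $s$ is below the square root of the sample size $N$. We determine how large a coefficient must be for any procedure to retain it. We assume Gaussian errors, a bounded coefficient norm, and $d=N^{\bar a}$ covariates with $\bar a>2$. The covariates are sub-Gaussian with identity covariance, and their law is otherwise unknown. Without censoring, the threshold is $N^{-1/2+o(1)}$ at every sparsity. With censoring, we find its exact exponent for every $s=N^a$. If the sub-Gaussian signal-to-noise bound exceeds one, the root-$N$ exponent holds exactly when $a\le1/2$, and two slower regimes follow. If that bound is at most one, the root-$N$ exponent holds for all $a<1$. At $a=1$ the exponent drops to a positive value, given by explicit series, and then stays constant. The lower bounds hold with known error variance. The matching upper bounds allow unknown variance for $a<1$ and assume it known for $a\ge1$.

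## 1 Introduction

Many assays cannot report a value below a detection limit, and the Tobit model is the standard regression model for such responses. When the covariates are numerous, as in studies relating viral load to genetic measurements, the aim is often a short list containing the variables with large effects. The other variables may have effects that are small but not zero. It is then natural to ask how large an effect must be before it can be kept on the list reliably.

Several methods are available for high-dimensional censored regression. Müller and van de Geer (2016) studied a penalized least absolute deviation estimator. Jacobson and Zou (2024) penalized the Tobit likelihood and proved an oracle property when all nonzero coefficients are large enough. Bradic and Guo (2016) constructed confidence intervals for single coefficients, assuming sparsity of both the coefficients and a row of an inverse Hessian. Yang, Zhu and Lian (2024) proposed iterative hard thresholding (IHT), which lets the user choose the length of the list. For a suitable initial value, they proved an $\ell_2$ error of order $\sqrt{s\log d/N}$ for its centralized and distributed versions. Their results require $s^2\log d=o(n)$, where $n\le N$ is the sample size on one machine.

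An $\ell_2$ bound guarantees retention only of coefficients larger than the bound. In the linear model, one can do much better. With known design covariance, each coefficient is estimable at rate $N^{-1/2}$ at any sparsity (Bradic, Fan and Zhu, 2022, Theorem 1). For identity covariance this is marginal screening (Fan and Lv, 2008). The familiar barrier at $s\approx\sqrt N$ is caused by an unknown covariance (Cai and Guo, 2017; Javanmard and Montanari, 2018).

We show that censoring creates barriers of its own, even when the covariance is known to be the identity. Let $\rho$ bound the ratio of the sub-Gaussian parameter of the signal to the error standard deviation. For Gaussian errors, $d=N^{\bar a}$ with $\bar a>2$, and $s=N^a$ with $a<1$, the minimax selection threshold is $N^{-r+o(1)}$, where

$$
r=r(a,\rho)=\frac12-\frac{(\rho^2-1)_+}{2}\,\min\left\{\frac{(2a-1)_+}{\rho^2},\ \frac{a}{1+\rho^2}\right\}. \tag{1}
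$$

Within the sparsity range of Yang, Zhu and Lian, the threshold implied by their bound can therefore be lowered by essentially a factor $\sqrt s$. When $\rho>1$, no method keeps the root-$N$ exponent at any larger power of $N$ for the sparsity. For $a\ge1$ and known error variance, we also find the exact exponent, which is strictly smaller than the limit of (1) as $a\uparrow1$. To our knowledge, these rates for Tobit variable selection are not in the literature.

Several ideas come from earlier work. Hiding a correlation in a sparse direction follows Cai and Guo (2017), and hiding a non-Gaussian direction follows Diakonikolas, Kane and Stewart (2017). Our estimators combine debiasing (Zhang and Zhang, 2014) with synthetic responses (Koul, Susarla and Van Ryzin, 1981). Khan and Tamer (2010) showed that inverse weighting has rates that depend on covariate tails. For $a\ge1$ we use the duality between linear estimators and two-point lower bounds (Donoho and Liu, 1991; Polyanskiy and Wu, 2019). We use it in a Hilbert space form, as Grabovsky and Hovsepyan (2019) do for analytic continuation.

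Section 2 introduces the model and the estimators. Section 3 states the rates, and Section 4 concludes. The Appendix contains the proofs.

## 2 The Tobit model and two estimators

We observe $N$ independent copies of $(\mathbf x,y)$, where

$$
y=\max\{y^*,0\},\qquad y^*=\beta_0+\mathbf x'\boldsymbol\beta+\sigma\varepsilon ,
$$

$\mathbf x\in\mathbb R^d$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $\mathbf x$. Write $\bar{\mathbf x}=(1,\mathbf x')'$, $\bar{\boldsymbol\beta}=(\beta_0,\boldsymbol\beta')'$ and $\mu=\bar{\mathbf x}'\bar{\boldsymbol\beta}$. Let $\phi_{m,\varsigma}$ be the $\mathcal N(m,\varsigma^2)$ density, and let $\phi=\phi_{0,1}$. The symbol MoM denotes the coordinatewise median of $\lceil\log^2N\rceil$ means over disjoint blocks of equal size.

### 2.1 A corrected estimator for sparse models

Suppose that $(m,\varsigma)$ is a preliminary estimate of $(\mu,\sigma)$. We first construct a nearly unbiased estimate of $\mu-m$. Fix an integer $\ell$, and let $\Pi_{m,\varsigma}$ be the unique polynomial of degree at most $2\ell$ satisfying

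$$
\int_0^1\Pi_{m,\varsigma}(y)y^k\,dy=\int_{\mathbb R}(y-m)y^k\phi_{m,\varsigma}(y)\,dy,\qquad 0\le k\le2\ell. \tag{2}
$$

Define $\psi_{m,\varsigma}(y)=I_{0<y<1}\,\Pi_{m,\varsigma}(y)/\phi_{m,\varsigma}(y)$.

This residual has large variance when $|m|$ is large, so we discard such observations. The remaining covariates are then no longer uncorrelated. We correct for this with a Neumann series, whose terms are estimated using soft thresholding $\mathcal S_\lambda$ at level $\lambda$.

**Algorithm 1: Corrected Tobit estimator**

*Input:* sparsity $s$, trimming level $p$, order $\ell$, threshold $\lambda$.

1. Split the data into $\ell+2$ equal folds. Put $t=\rho\sqrt{2\log(1/p)}$.
2. On the first fold, maximize the Tobit likelihood over the parameter set in Assumption 1 below. Call the result $(\check{\boldsymbol\beta},\check\sigma)$, including the intercept, and put $m=\bar{\mathbf x}'\check{\boldsymbol\beta}$.
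3. For each $j$, start from the coordinate vector $\mathbf u^0=\mathbf e_j$. For $k=0,\dots,\ell-1$, use fold $k+2$ to compute
$$\mathbf u^{k+1}=\mathcal S_\lambda\big(\mathrm{MoM}[\bar{\mathbf x}\bar{\mathbf x}'\mathbf u^kI_{|m|>t}]\big).$$
4. With $\mathbf u=\sum_{k<\ell}\mathbf u^k$, use the last fold to return
$$\hat\beta_j=\check\beta_j+\mathrm{MoM}\big[\mathbf u'\bar{\mathbf x}\,\psi_{m,\check\sigma}(y)I_{|m|\le t}\big].$$

Step 2 is a constrained likelihood problem of the kind that IHT approximates. We use its exact solution and make no claim about computing time.

### 2.2 A marginal estimator for dense models

When $s\ge N$, we use one transformation of the response for all observations. Suppose $\sigma=1$. For a tuning constant $\rho_0>0$, put $\omega=1+\rho_0^2$ and define

$$
\Omega^2=\min_{c_0,\psi}\left\{\int_{\mathbb R}\big(x-c_0-(\psi*\phi)(x)\big)^2e^{-x^2/\rho_0^2}dx+\frac1N\int_0^\infty\psi(y)^2e^{-y^2/(2\omega)}dy\right\}. \tag{3}
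$$

Here $c_0\in\mathbb R$, and $\psi$ vanishes on $(-\infty,0]$. This problem does not involve the data.

**Algorithm 2: Marginal Tobit estimator**

*Input:* $\rho_0$.

1. Find the minimizer $\psi$ in (3).
2. Return $\hat{\boldsymbol\beta}=\mathrm{MoM}[\mathbf x\,\psi(y)]$.

Algorithm 2 uses only block averages, so it needs one round of communication when the data are distributed.

## 3 Statistical rates

Throughout, $c$ and $C$ are positive constants that do not depend on $N$. We write $A\lessapprox B$ when $A\le N^{o(1)}B$ uniformly over the model class. Fix $R>0$, $K>1$ and $\bar\sigma\ge1$, and put $\rho=KR$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

- **Assumption 1 (Parameters):** $|\beta_0|\le R$, $\|\boldsymbol\beta\|_2\le R$, $\|\boldsymbol\beta\|_0\le s$ and $1\le\sigma\le\bar\sigma$.
- **Assumption 2 (Uncorrelated sub-Gaussian design):** $E\mathbf x=0$, $E\mathbf x\mathbf x'=I$, and $Ee^{\mathbf u'\mathbf x}\le e^{K^2\|\mathbf u\|_2^2/2}$ for all $\mathbf u$.
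- **Assumption 3 (Dimensions):** $d=\lfloor N^{\bar a}\rfloor$ and $s=\lfloor N^a\rfloor$, for fixed $\bar a>2$ and $0<a\le\bar a$.

**Remark 1.** The lower bound $\sigma\ge1$ fixes the unit of measurement. These models satisfy the signal and design conditions of Yang, Zhu and Lian (2024). In particular, Lemma 1 verifies their lower eigenvalue bound for the uncensored observations. Our lower bounds concern the pooled sample, so they apply to every distributed procedure. They also hold over every class containing $\mathcal P$.

We call $r$ the *selection exponent* if the following statements hold for every $\nu>0$.

- **(U)** Some estimator satisfies $\inf_{P\in\mathcal P}P\big(\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le N^{-r+\nu}\big)\to1$.
- **(L)** For every $k_N=o(d)$ and every data-dependent list $\hat S$ of at most $k_N$ variables,
$$\inf_{P\in\mathcal P}P\big(\hat S\supseteq\{j\ge1:|\beta_j|\ge N^{-r-\nu}\}\big)\to0 .$$

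If $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le\tau/3$, thresholding at $2\tau/3$ retains every coefficient of size at least $\tau$. It retains no null variable and at most $9R^2/\tau^2$ variables in all. Since $r\le1/2$ below and $d\gg N^2$, statements (U) and (L) identify $N^{-r+o(1)}$ as both the selection threshold and the minimax sup-norm rate.

**Theorem 1 (Sparse models).** *Under Assumptions 1–3 with $a<1$, the selection exponent is $r(a,\rho)$ in (1). Algorithm 1 attains (U) with suitable tuning. Statement (L) holds even when $\sigma=1$ is known.*

For $\rho>1$, the exponent has corners at $a=1/2$ and $a=(1+\rho^2)/(2+\rho^2)$. The hard examples contain a rare group of observations that are almost always censored. A correlation within that group cancels an opposite correlation in the rest of the population. The overall covariance is the identity, while the uncensored observations are confounded.

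To state the second result, put $b=1+\rho^{-2}$. Let $h>0$, with $\cosh h>b$, solve

$$
\sum_{k\ge1}\frac1{\cosh kh-b}=\frac{\rho^2}{2},\qquad\text{and put}\qquad Z(t)=\sum_{k\ge1}\frac{\cosh kt-1}{\cosh kh-b}. \tag{4}
$$

Let $t_*\in(0,h/2)$ solve

$$
Z(h-t_*)=(2b-1)Z(t_*),\qquad\text{and put}\qquad r_\infty(\rho)=\frac12-\frac{t_*}{h}. \tag{5}
$$

The first sum in (4) decreases in $h$ from $\infty$ to $0$. The function $Z(h-t)-(2b-1)Z(t)$ decreases on $(0,h/2]$ from $\infty$ to a negative value. Thus both solutions exist, are unique, and depend continuously on $\rho$.

**Theorem 2 (Dense models).** *Under Assumptions 1–3 with $a\ge1$ and $\bar\sigma=1$, the selection exponent is $r_\infty(\rho)$. Algorithm 2 attains (U) when $\rho_0>\rho$ is sufficiently close to $\rho$.*

**Remark 2.** The exponent jumps at $a=1$ for every $\rho$. Since $Z(t)/t^2$ is increasing, (5) gives

$$1+8r_\infty<\left(\frac{1+2r_\infty}{1-2r_\infty}\right)^2\le1+\frac2{\rho^2}.$$

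Hence $r_\infty<\min\{1/2,1/(4\rho^2)\}$, whereas (1) tends to $\min\{1/2,1/(1+\rho^2)\}$. The table gives some values. Its last column is a numerical evaluation of (5).

| | $a\le1/2$ | $a=3/4$ | $a\uparrow1$ | $a\ge1$ |
|---|---|---|---|---|
| $\rho=1/2$ | $1/2$ | $1/2$ | $1/2$ | $0.19$ |
| $\rho=1$ | $1/2$ | $1/2$ | $1/2$ | $0.11$ |
| $\rho=2$ | $1/2$ | $5/16$ | $1/5$ | $0.04$ |

Without censoring every entry would be $1/2$, attained by $\mathrm{MoM}[\mathbf x y^*]$. The loss in Theorem 1 concerns individual coefficients: by Lemma 1, the $\ell_2$ rate $\sqrt{s\log d/N}$ remains attainable for all $a<1$.

## 4 Conclusion

For uncorrelated sub-Gaussian covariates under Assumptions 1–3, the boundary $s\approx\sqrt N$ in the theory of Tobit IHT is also the boundary for the root-$N$ selection exponent when $\rho>1$. When $\rho\le1$, that boundary moves to $s\approx N$. With known error variance, polynomial accuracy remains possible without any sparsity.

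We have not determined the subpolynomial factors, the rates for $d\le N^2$, or the dense rate with unknown variance. Our lower bounds beyond the parametric one use covariates that are uncorrelated but dependent, so smaller design classes may admit faster rates.

## Appendix: Proofs

Both lower bounds start from a model with three covariates, which Lemma 3 embeds in dimension $d$. We prove the theorems first and the lemmas afterward. The following facts are used repeatedly.

- For a sample of size at least $cN$ from a variable $W$, the MoM error is at most $C\log N\sqrt{\operatorname{Var}(W)/N}$ with probability at least $1-e^{-c\log^2N}$. This follows from Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. It permits a union bound over polynomially many variables.
- For a unit vector $\mathbf u$, the event $|\mathbf u'\bar{\mathbf x}|>\log N$ has probability at most $2e^{-c\log^2N}$. By Cauchy–Schwarz, its contribution to $E|W|$ is smaller than every power of $1/N$ whenever $EW^2\le N^C$. We call such events negligible.
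- For laws $P_1,P_0$ on $[0,\infty)$, applying Cauchy–Schwarz to the difference of their atoms at zero gives
$$
\chi^2(P_1\|P_0)\le\frac1{P_0(\{0\})}\int_{(0,\infty)}\Big(\frac{dP_1}{dP_0}-1\Big)^2dP_0. \tag{6}
$$

### Proof of Theorem 1

Put $p=N^{-\kappa}$ for a fixed $\kappa>0$, and define

$$
r_1(\kappa)=\frac12-\frac{\kappa(\rho^2-1)_+}2,\qquad r_2(\kappa)=\max\Big\{\kappa+\frac{1-a}2,\ \frac\kappa2+1-a\Big\}.
$$

Let $\kappa_*$ be the minimum appearing in (1), so that $r_1(\kappa_*)=r(a,\rho)$. If $\rho>1$, direct comparison gives $r_2(\kappa)>r_1(\kappa)$ for $\kappa>\kappa_*$. If also $a>1/2$, then $r_2(\kappa_*)=r(a,\rho)$.

**Upper bound.** Take $\lambda=N^{\nu/2}\sqrt{p/N}$, and choose $\ell$ with $\ell\min\{\kappa,(1-a)/2\}\ge1$. Condition on the first fold and put $\boldsymbol\Delta=\bar{\boldsymbol\beta}-\check{\boldsymbol\beta}$. By Lemma 1, we may assume

$$
\|\boldsymbol\Delta\|_2+|\check\sigma-\sigma|\lessapprox\sqrt{s/N},\qquad\|\boldsymbol\Delta\|_1\lessapprox s/\sqrt N .
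$$

Since $\check{\boldsymbol\beta}$ satisfies Assumption 1, $P(|m|>x)\le2e^{-(x-R)_+^2/(2\rho^2)}$. Taking $x=t$, and separately summing over unit intervals, gives

$$
P(|m|>t)\lessapprox p,\qquad E\big[e^{m^2/2}I_{|m|\le t}\big]\lessapprox p^{-(\rho^2-1)_+}. \tag{7}
$$

Let $\Gamma=E[\bar{\mathbf x}\bar{\mathbf x}'I_{|m|>t}]$. Discarding negligible events shows that $\|\Gamma\|_{\rm op}\lessapprox p$. It also shows that, for fixed $\|\mathbf v\|_2\le1$, every coordinate of $\bar{\mathbf x}\bar{\mathbf x}'\mathbf vI_{|m|>t}$ has variance $\lessapprox p$.

If an estimate is within $\lambda$ of its target, its soft-thresholded value lies between zero and the target, and within $2\lambda$ of the target. Each step of the recursion uses a new fold. By induction, with probability tending to one, the following holds for all $j$ and $k$, where $\mathbf r^k=\mathbf u^{k+1}-\Gamma\mathbf u^k$:

$$
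\|\mathbf u^k\|_2\le\|\Gamma\|_{\rm op}^k,\qquad\|\mathbf r^k\|_\infty\le2\lambda,\qquad\|\mathbf r^k\|_2\le\|\Gamma\|_{\rm op}.
$$

Thus $\|\mathbf u\|_2\le2$, and telescoping gives $(I-\Gamma)\mathbf u=\mathbf e_j-\mathbf u^\ell+\sum_{k<\ell}\mathbf r^k$. Consequently,

$$
|\mathbf u'(I-\Gamma)\boldsymbol\Delta-\Delta_j|\lessapprox\frac1N+\min\Big\{\frac{\lambda s}{\sqrt N},\ p\sqrt{\frac sN}\Big\}\le\frac1N+N^{\nu/2-r_2(\kappa)}.
$$

Now let $W=\mathbf u'\bar{\mathbf x}\,\psi_{m,\check\sigma}(y)I_{|m|\le t}$, and condition on all folds but the last. Outside a negligible event, $|\mu-m|\lessapprox\sqrt{s/N}$. Lemma 2, (7) and $E\bar{\mathbf x}\bar{\mathbf x}'=I$ give

$$
|EW-\mathbf u'(I-\Gamma)\boldsymbol\Delta|\lessapprox1/N,\qquad EW^2\lessapprox p^{-(\rho^2-1)_+}.
$$

Therefore, with probability tending to one,

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\lessapprox N^{-r_1(\kappa)}+N^{\nu/2-r_2(\kappa)}.
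$$

Choose $\kappa=1$ if $\rho\le1$, and $\kappa$ slightly above $\kappa_*$ otherwise. This proves (U).

**Lower bound.** When $r(a,\rho)=1/2$, apply Lemma 3 with independent standard normal covariates, $y^*=\tau u+\varepsilon$, $\tau=N^{-1/2}$ and $q=1$. Condition (a) holds with $\delta=0$. Condition (b) holds even before censoring, since $Ee^{\tau^2u^2}-1\le C/N$.

It remains to treat $\rho>1$ and $a>1/2$. Fix $\kappa>\kappa_*$, $1<K_0<K$ and $0<R_0<R$. Put

$$
T=K_0\sqrt{2\log(1/p)},\qquad q=s-2,\qquad\theta=\sqrt{q/N},
$$

$$
\gamma=\min\{1/2,K^2-1\}\cdot\min\{1,\theta/\sqrt p\},\qquad\tau=\frac{\theta\gamma p}{1-p}\asymp N^{-r_2(\kappa)}.
$$

Let $w=-T$ on an event $\mathcal R$ of probability $p$. Off $\mathcal R$, let $w$ be normal, with parameters chosen so that $Ew=0$ and $Ew^2=1$. This normal law tends to $\mathcal N(0,1)$. Since $pe^{-xT}\le e^{K_0^2x^2/2}$ for all $x$, Lemma 4 shows that $w$ is $K$-sub-Gaussian for large $N$.

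Given $w$, let $(u,\xi)$ be bivariate normal with standard marginals and correlation

$$
\gamma_w=\gamma\ \text{ on }\mathcal R,\qquad\gamma_w=-\frac{\gamma p}{1-p}\ \text{ off }\mathcal R.
$$

Since $E\gamma_w=0$, the vector $(w,u,\xi)$ has identity covariance. The conditional covariance of $(u,\xi)$ is at most $K^2I$, so Assumption 2 holds. Set

$$
y^*=R_0w+\tau u+\theta\xi+\varepsilon .
$$

The coefficient norm is at most $R$ for large $N$. We check the two conditions of Lemma 3.

Given $(w,u,y^*)$, the variable $\xi$ is normal with variance

$$
1-\delta=\frac{1-\gamma_w^2}{1+\theta^2(1-\gamma_w^2)}.
$$

Thus $0\le\delta\le\gamma_w^2+\theta^2\le1/2$ and $E\delta\le C(p\gamma^2+\theta^2)\le Cq/N$. This is condition (a).

Next, $u$ is independent of $w$, and

$$
y^*\mid w,u\ \sim\ \mathcal N\big(R_0w+(\tau+\theta\gamma_w)u,\ 1+\theta^2(1-\gamma_w^2)\big).
$$

The slope on $u$ is zero off $\mathcal R$ and equals $\tau/p=o(1)$ on $\mathcal R$. Let $\sigma_0^2=1+o(1)$ be the variance off $\mathcal R$. Define the reference model by $y^*\mid w,u\sim\mathcal N(R_0w,\sigma_0^2)$. The two models agree off $\mathcal R$.

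On $\mathcal R$, the vector $\mathbf V=(u,y^*+R_0T)$ is centered normal in both models. Its covariance matrices tend to $I$ and differ by $O(\tau/p)$. The likelihood ratio $\Lambda$ therefore satisfies $|\log\Lambda|\le C(\tau/p)(1+\|\mathbf V\|_2^2)$. It follows that $\|\Lambda-1\|_{L^{2k}}\le C_k\tau/p$ under the reference model, for each fixed $k$ and large $N$.

In the reference model, $P_0(y>0\mid\mathcal R)\le p^{K_0^2R_0^2/\sigma_0^2}$. By (6) and Hölder's inequality, the divergence in condition (b) is at most

$$
2p\,E_0\big[(\Lambda-1)^2I_{y>0}\mid\mathcal R\big]\le C_k\,\tau^2\,p^{(1-1/k)K_0^2R_0^2/\sigma_0^2-1}.
$$

Because $r_2(\kappa)>r_1(\kappa)$, this is $o(1/N)$ if $K_0R_0$ is close enough to $\rho$ and $k$ is large enough. Lemma 3 applies. Taking $\kappa$ close to $\kappa_*$ makes $\tau\ge N^{-r(a,\rho)-\nu}$, which proves (L). ∎

### Proof of Theorem 2

**Upper bound.** Take $\rho_0>\rho$. Assumptions 1–2 and Hölder's inequality give

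$$E\big[(1+x_j^2)e^{\mu^2/(2\rho_0^2)}\big]\le C.$$

Since $\psi$ vanishes on $(-\infty,0]$, we have $E[\psi(y)\mid\mathbf x]=(\psi*\phi)(\mu)$. Also $E[x_j(\mu-c_0)]=\beta_j$. Lemma 5(i) therefore gives $|E[x_j\psi(y)]-\beta_j|\lessapprox\Omega$.

The inequality $\phi(y-\mu)\le e^{\mu^2/(2\rho_0^2)-y^2/(2\omega)}$ gives

$$
E[x_j^2\psi(y)^2]\le C\int_0^\infty\psi(y)^2e^{-y^2/(2\omega)}dy\le CN\Omega^2 .
$$

Thus $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\lessapprox\Omega=N^{-r_\infty(\rho_0)+o(1)}$ with probability tending to one. Continuity of $r_\infty$ proves (U).

**Lower bound.** Fix $1<K_0<K$ and $0<R_0<R$, and now put $\rho_0=K_0R_0$. Choose a constant $\eta>0$ so that $R_1^2=(1+\eta)R_0^2+\eta<R^2$. Take $g$ from Lemma 5(ii), and put $f=g*\phi$ and $p=1/\log N$.

Let $u$ be a uniform random sign. Given $u$, let $\mu_0$ have density

$$
(1-p-p\|g\|_1)\,\phi_{0,R_0}+p\,\phi_{0,\rho_0}+p\,(|g|+ug).
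$$

By Cauchy–Schwarz, $\int|g(x)|e^{tx}dx\le Ce^{\rho_0^2t^2/2}$ for all $t$. In particular, $\|g\|_1\le C$, and the display is a probability density for large $N$.

With an independent standard normal $\varepsilon'$, define

$$
\mu=\sqrt{1+\eta}\,\mu_0+\sqrt\eta\,\varepsilon',\qquad\beta_0=E\mu,\qquad\tau=E[u\mu]=\sqrt{1+\eta}\,p\,\Omega,
$$

$$
\theta^2=\operatorname{Var}(\mu)-\tau^2,\qquad\xi=(\mu-\beta_0-\tau u)/\theta .
$$

Then $\beta_0,\tau\to0$ and $\theta\to R_1$. The vector $(u,\xi)$ is centered with identity covariance. It converges in law to a uniform sign and an independent standard normal. Moreover, $E[e^{t\mu}\mid u]\le Ce^{K_0^2R_1^2t^2/2}$. Hence Lemma 4 applies to $(u,\xi)$ with any $K_1\in(K_0,K)$.

Add an independent standard normal covariate $w$ with coefficient zero. The model $y^*=\mu+\varepsilon=\beta_0+\tau u+\theta\xi+\varepsilon$ then satisfies Assumptions 1–2 for large $N$.

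Given $(w,u,\mu_0,y^*)$, the variable $\xi$ is normal with variance $\eta/\{(1+\eta)\theta^2\}\in(c,1)$. Condition (a) of Lemma 3 thus holds with $q=N-2$.

Given $u$, the density of $y^*/\sqrt{1+\eta}$ is $f_0+puf$, where $f_0$ does not depend on $u$ and $f_0(y)\ge cp\,e^{-y^2/(2\omega)}$. Use $f_0$ for the reference model. Its censoring probability tends to $1/2$, so (6) bounds the divergence in condition (b) by

$$
Cp\int_0^\infty f(y)^2e^{y^2/(2\omega)}dy\le C/N .
$$

Lemma 3 applies with $\tau=N^{-r_\infty(\rho_0)+o(1)}$. Taking $\rho_0$ close to $\rho$ proves (L). ∎

### Technical Lemmas

**Lemma 1.** *Under Assumptions 1–2, the vector $\mathbf V=I_{y>0}(\bar{\mathbf x}',-y)'$ satisfies $cI\preceq E\mathbf V\mathbf V'\preceq CI$. If Assumption 3 holds with $a<1$, then with probability tending to one uniformly over $\mathcal P$,*

$$\|\check{\boldsymbol\beta}-\bar{\boldsymbol\beta}\|_2+|\check\sigma-\sigma|\le C\sqrt{s\log d/N}.$$

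**Proof.** All unit projections of $\mathbf V$ are uniformly sub-Gaussian, which gives the upper eigenvalue bound. On $|\mu|\le T$, the conditional density of $y$ on $(0,1)$ is bounded below by a positive constant depending on $T$. For a unit vector $(\mathbf u,v)$, integration over that interval gives

$$
E\big[I_{y>0}(\mathbf u'\bar{\mathbf x}-vy)^2\big]\ge c_T\,E\big[\{(\mathbf u'\bar{\mathbf x})^2+v^2\}I_{|\mu|\le T}\big].
$$

Without the indicator, the last expectation equals one. By Cauchy–Schwarz, it is at least $1/2$ for a large constant $T$. This gives the lower bound.

Use Olsen's parameters $\boldsymbol\vartheta=(\bar{\boldsymbol\beta}/\sigma,1/\sigma)$, and let $\widehat{\mathcal L}$ be the average negative log-likelihood on the first fold. It is the sum of $\boldsymbol\vartheta'\hat G\boldsymbol\vartheta/2$ and a convex function, where $\hat G$ is the sample mean of $\mathbf V\mathbf V'$.

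Apply Bernstein's inequality on $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $2s+2$. Since $s\log d=o(N)$, with probability tending to one we have $\mathbf v'\hat G\mathbf v\ge c\|\mathbf v\|_2^2$ for all $(2s+2)$-sparse $\mathbf v$.

At the true parameter, the score coordinates are centered. They are sub-exponential because $\phi(x)/\Phi(x)\le1+|x|$. Thus $\|\nabla\widehat{\mathcal L}(\boldsymbol\vartheta)\|_\infty\le C\sqrt{\log d/N}$ with probability tending to one. For $\mathbf v=\check{\boldsymbol\vartheta}-\boldsymbol\vartheta$, we obtain

$$
0\ge\widehat{\mathcal L}(\check{\boldsymbol\vartheta})-\widehat{\mathcal L}(\boldsymbol\vartheta)\ge c\|\mathbf v\|_2^2-C\sqrt{s\log d/N}\,\|\mathbf v\|_2 .
$$

The map back to $(\bar{\boldsymbol\beta},\sigma)$ is Lipschitz on the parameter set. ∎

**Lemma 2.** *Let $|m|\le C\sqrt{\log N}$ and $\varsigma,\sigma\in[1,\bar\sigma]$. Then $\sup_y|\psi_{m,\varsigma}(y)|\le N^{C'}$. If $y=\max\{\mu+\sigma\varepsilon,0\}$ for a fixed $\mu$, and $\delta=|\mu-m|+|\sigma-\varsigma|\le N^{-c}$, then*

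$$
|E\psi_{m,\varsigma}(y)-(\mu-m)|\lessapprox\delta^\ell,\qquad E\psi_{m,\varsigma}(y)^2\lessapprox e^{m^2/2}.
$$

**Proof.** The linear system (2) has a fixed invertible matrix, so $|\Pi_{m,\varsigma}|\le C(1+|m|)^{2\ell}$ on $[0,1]$. On that interval we also have $1/\phi_{m,\varsigma}\lessapprox e^{m^2/2}$. This gives the first claim.

The function $G=\log(\phi_{\mu,\sigma}/\phi_{m,\varsigma})$ is a quadratic polynomial with $|G(y)|\le C\delta\{1+(y-m)^2\}$. We have

$$
E\psi_{m,\varsigma}(y)-(\mu-m)=\int_0^1\Pi_{m,\varsigma}\,e^G\,dy-\int_{\mathbb R}(y-m)\phi_{m,\varsigma}\,e^G\,dy .
$$

By (2), the contributions of $\sum_{k<\ell}G^k/k!$ cancel. The remainder of $e^G$ is at most $|G|^\ell(1+e^G)$ in absolute value. It contributes $\lessapprox\delta^\ell$ to the first integral. Its contribution to the second is at most

$$\int|y-m|\,|G|^\ell(\phi_{m,\varsigma}+\phi_{\mu,\sigma})\,dy\le C\delta^\ell.$$

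Finally, $E\psi_{m,\varsigma}^2=\int_0^1\Pi_{m,\varsigma}^2e^G/\phi_{m,\varsigma}\,dy\lessapprox e^{m^2/2}$. ∎

**Lemma 3.** *Let Assumption 3 hold. For each large $N$, suppose that a model*

$$y=\max\{\beta_0+\beta_1w+\tau u+\theta\xi+\varepsilon,\ 0\},\qquad\tau>0,$$

*satisfies Assumptions 1–2 in dimension three. Suppose that, for an integer $1\le q\le\min\{N,s-2\}$:*

*(a) given a $\sigma$-field with respect to which $(w,u,y)$ is measurable, $\xi\sim\mathcal N(M,1-\delta)$, where $0\le\delta\le1-c$ and $E\delta\le Cq/N$;*

*(b) for some law $P_0$ of $(w,y)$, we have $\chi^2\big(\mathrm{Law}(u,w,y)\,\|\,\mathrm{Law}(u)\otimes P_0\big)\le C/N$.*

*Then every list $\hat S$ of at most $k_N=o(d)$ variables satisfies*

$$\inf_{P\in\mathcal P}P\big(\hat S\supseteq\{j\ge1:|\beta_j|\ge\tau\}\big)\to0.$$

**Proof.** Put $d_1=\lfloor d/3\rfloor$ and $D=\lfloor d_1/q\rfloor$. Draw $J$ uniformly from $\{1,\dots,d_1\}$. Independently draw a unit vector $\mathbf v\in\mathbb R^{qD}$ by placing one entry $q^{-1/2}$ uniformly in each of $q$ blocks of length $D$. The same $(J,\mathbf v)$ is used for all observations.

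For each observation, set $u_J=u$, and let the other $u_j$ be independent copies of $u$. Set

$$\mathbf z=\xi\mathbf v+(I-\mathbf v\mathbf v')\mathbf z^0,$$

where $\mathbf z^0$ is an independent standard normal vector. Take $\mathbf x=(u_1,\dots,u_{d_1},w,\mathbf z)$, padded with independent standard normals. Since $\xi=\mathbf v'\mathbf z$, each $(J,\mathbf v)$ defines a model in $\mathcal P$ whose $J$th coefficient is $\tau$.

We first show that $\mathbf z$ can be replaced by noise. Condition on $J$, on the $\sigma$-fields in (a) for all observations, and on all covariates other than $\mathbf z$. The vector $\mathbf v$ keeps its original law. Given also $\mathbf v$, the $\mathbf z_i$ are independent with laws $\mathcal N(M_i\mathbf v,I-\delta_i\mathbf v\mathbf v')$. Let $\Lambda_{i,\mathbf v}$ be the density of this law relative to $\mathcal N(0,I)$. For $t=\mathbf v'\tilde{\mathbf v}\in[0,1]$, a Gaussian integral gives

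$$
\int\Lambda_{i,\mathbf v}\Lambda_{i,\tilde{\mathbf v}}\,d\mathcal N(0,I)=\frac{\exp\{M_i^2t/(1+\delta_it)\}}{\sqrt{1-\delta_i^2t^2}}\le e^{t(M_i^2+C\delta_i)}.
$$

Put $A=\sum_i(M_i^2+C\delta_i)$. For independent $\mathbf v,\tilde{\mathbf v}$, the variable $q\mathbf v'\tilde{\mathbf v}$ is $\mathrm{Binomial}(q,1/D)$. The conditional $\chi^2$ divergence of the mixture over $\mathbf v$ from pure noise is therefore at most

$$
\exp\{(q/D)e^{A/q}\}-1 .
$$

Since $E\xi^2=1$, we have $EM^2=E\delta$, and so $EA\le Cq$. Thus $A/q\le\sqrt{\log N}$ with probability tending to one. Also $q/D\le CN^{2-\bar a}$. The conditional divergence tends to zero in probability. Replacing all $\mathbf z_i$ by independent standard normal vectors therefore changes the joint law of $J$ and the data by $o(1)$ in total variation.

After this replacement, (b) shows that the joint law has Kullback–Leibler divergence at most $C$ from a law under which $J$ is independent of the data. Under that law, $J\in\hat S$ has probability at most $k_N/d_1$. The data processing inequality, applied to this event, yields

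$$
P(J\in\hat S)\le\frac{C+\log2}{\log(d_1/k_N)}+o(1)\to0 .
$$

The infimum over $\mathcal P$ is at most this average over $(J,\mathbf v)$. ∎

**Lemma 4.** *Let $\mathbf W_N$ be centered vectors of fixed dimension with identity covariance. Suppose they converge in law to a $1$-sub-Gaussian vector, and that $Ee^{\mathbf t'\mathbf W_N}\le Ce^{K_1^2\|\mathbf t\|_2^2/2}$ for all $\mathbf t$. If $K>\max\{1,K_1\}$, then $\mathbf W_N$ is $K$-sub-Gaussian for large $N$.*

**Proof.** For large $\|\mathbf t\|_2$, the gap $K>K_1$ absorbs the factor $C$. For small $\|\mathbf t\|_2$, Taylor's formula gives

$$Ee^{\mathbf t'\mathbf W_N}\le1+\|\mathbf t\|_2^2/2+C\|\mathbf t\|_2^3\le e^{K^2\|\mathbf t\|_2^2/2}.$$

On the remaining compact set, the assumed bound makes the moment generating functions converge uniformly. Their limit is at most $e^{\|\mathbf t\|_2^2/2}$, which is strictly below the required bound there. ∎

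**Lemma 5.** *Fix $\rho_0>0$. Problem (3) has a minimizer $(c_0,\psi)$, and $\Omega=N^{-r_\infty(\rho_0)+o(1)}$. Moreover:*

*(i) $|x-c_0-(\psi*\phi)(x)|\lessapprox\Omega\,e^{x^2/(2\rho_0^2)}$, uniformly over $x\in\mathbb R$;*

*(ii) there is a real function $g$ with $\int g=0$, $\int xg(x)\,dx=\Omega$, and*

$$
\int_{\mathbb R}g(x)^2e^{x^2/\rho_0^2}dx+N\int_0^\infty(g*\phi)(y)^2e^{y^2/(2\omega)}dy=1 .
$$

**Proof.** Put $L=\frac12\log N$ and $\alpha=2r_\infty(\rho_0)\in(0,1)$. Define

$$
Q(X+iY)=\frac{Y^2}2-\frac{X^2}{2\omega},\qquad Q^*(X+iY)=\frac{Y^2}2+\frac{X_+^2}{2(2\omega-1)}-\frac{X_-^2}2. \tag{8}
$$

The function $B=\psi*\phi$ is entire. Cauchy–Schwarz and a Gaussian integral give

$$
|B|\le C\Big(\int_0^\infty\psi^2e^{-y^2/(2\omega)}dy\Big)^{1/2}e^{Q^*}\quad\text{on }\mathbb C. \tag{9}
$$

Since $2\omega-1>\rho_0^2$, the quadratic functional in (3) is continuous and coercive in $(c_0,\psi)$. It has a minimizer, and $0<\Omega\le C$.

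At the minimizer, put $\mathcal E(x)=x-c_0-B(x)$, $g(x)=\mathcal E(x)e^{-x^2/\rho_0^2}/\Omega$ and $f=g*\phi$. The normal equations are

$$
\int g=0,\qquad f(y)=\frac{\psi(y)e^{-y^2/(2\omega)}}{N\Omega}\quad(y>0).
$$

They give the displayed identity in (ii). They also give $\int xg=\int\mathcal Eg+\int\psi f=\Omega$. This proves (ii).

*From integral to pointwise bounds.* Suppose $F$ is entire and $|F(\zeta)|\le e^{C(L+|\zeta|^2)}$. For any fixed $C'$, uniformly over real $x=O(\sqrt L)$,

$$
|F(x)|\le C''L\,\|F\|_{L^2[x,x+1]}+e^{-C'L}. \tag{10}
$$

Indeed, let $P$ be the Taylor polynomial of $F$ at $x$, with degree $k$ a sufficiently large multiple of $L$. Cauchy's estimates on a disc of radius two give $|F-P|\le e^{-(C'+1)L}$ on $[x,x+1]$. Expansion in Legendre polynomials gives $|P(x)|\le(k+1)\|P\|_{L^2[x,x+1]}$. These two bounds imply (10).

*Upper bound on $\Omega$.* By (ii) and Cauchy–Schwarz, $f$ is entire and $|f|\le Ce^Q$. By (ii) and (10), $|f(x)|\le CLe^{-L-x^2/(4\omega)}$ for $0\le x\le C_*\sqrt L$, with $C_*$ as in Lemma 6. Lemma 6(i) now gives

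$$
|f(x)|\le C\min\{Le^{-\alpha L},e^{-x^2/(2\omega)}\},\qquad x\le0 .
$$

Also $\int_0^\infty x|f|\le Ce^{-L}$ by (ii). Hence

$$\Omega=\int xg=\int xf\le e^{-\alpha L+o(L)}.$$

*Bound on $\mathcal E$.* Put $\bar\Omega=\Omega+e^{-L}$. By (9), $|B|\le C\Omega e^{L+Q^*}$. The first integral in (3), restricted to $[0,1]$, then gives $|c_0|\le Ce^L$. Thus (10) applies to $\mathcal E$, and (3) yields

$$
|\mathcal E(x)|\le e^{o(L)}\bar\Omega\,e^{x^2/(2\rho_0^2)} \tag{11}
$$

for $x^2\le8\rho_0^2L$. For all other real $x$, (11) follows from $|\mathcal E(x)|\le Ce^{L+x^2/(4\rho_0^2)}$.

*Lower bound on $\Omega$.* Define $F(\zeta)=B(\zeta)-2B(\zeta-1)+B(\zeta-2)$. Since $Q^*$ is increasing in the real part, $|F|\le C\bar\Omega e^{L+Q^*}$. Second differences remove affine functions, so (11) gives $|F(x)|\le e^{o(L)}\bar\Omega e^{x^2/(2\rho_0^2)}$ for $|x|\le C_*\sqrt L$. By Lemma 6(ii),

$$
|F(-k)|\le\min\{\bar\Omega e^{\alpha L+o(L)},\ Ce^{L-k^2/2}\},\qquad k\ge0 .
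$$

On the other hand, $B(x)\to0$ as $x\to-\infty$, and therefore

$$
\sum_{k\ge0}F(-k)=B(0)-B(-1)=1-\mathcal E(0)+\mathcal E(-1)=1+o(1).
$$

The terms with $k>2\sqrt L$ contribute $o(1)$. Hence $\bar\Omega\ge e^{-\alpha L-o(L)}$. As $\alpha<1$, the same bound holds for $\Omega$. This proves the rate, and (11) proves (i). ∎

**Lemma 6.** *Let $\alpha=2r_\infty(\rho_0)$, and let $Q,Q^*$ be as in (8). There is a constant $C_*$ such that the following holds for every $L>0$ and every entire function $F$.*

*(i) If $|F|\le e^Q$ on $\mathbb C$ and $|F(x)|\le e^{-L-x^2/(4\omega)}$ for $0\le x\le C_*\sqrt L$, then $|F(x)|\le e^{-\alpha L}$ for all $x\le0$.*

*(ii) If $|F|\le e^{L+Q^*}$ on $\mathbb C$ and $|F(x)|\le e^{x^2/(2\rho_0^2)}$ for real $|x|\le C_*\sqrt L$, then $|F(x)|\le e^{\alpha L}$ for all $x\le0$.*

**Proof.** Compute $b,h,Z,t_*$ from (4)–(5) at $\rho_0$, and put $w_k=(\cosh kh-b)^{-1}>0$. The series $Z(\zeta)$ is holomorphic and $2\pi i$-periodic for $|\operatorname{Re}\zeta|<h$. We work on the strip $0\le\operatorname{Re}\zeta\le h/2$ modulo $2\pi i$, which is a closed annulus in the variable $e^\zeta$.

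*Two maps on the annulus.* Since $w_k=2e^{-kh}+O(e^{-2kh})$, the series in

$$
Z(h-\zeta)=\frac1{e^\zeta-1}+\sum_{k\ge1}\big[w_k\{\cosh k(h-\zeta)-1\}-e^{-k\zeta}\big] \tag{12}
$$

converges for $|\operatorname{Re}\zeta|<h$. This extends $Z(h-\zeta)$ across the imaginary axis, with a simple pole at zero. Using $w_k\cosh kh-1=bw_k$ and (4), we obtain

$$
\operatorname{Re}Z(h-i\vartheta)=-\frac12+bZ(i\vartheta)+(b-1)\sum_{k\ge1}w_k=bZ(i\vartheta),\qquad0<\vartheta<2\pi .
$$

For a constant $A>0$ to be chosen, define

$$
z(\zeta)=-AZ(\zeta),\qquad\tilde z(\zeta)=-\frac A{2b}\{Z(\zeta)+Z(h-\zeta)\}.
$$

Their boundary values satisfy

$$
\begin{aligned}
&z\ge0,\quad\operatorname{Re}\tilde z=\Big(1-\frac1{2\omega}\Big)z&&\text{on }\operatorname{Re}\zeta=0,\ \zeta\ne0,\\
&\tilde z=\operatorname{Re}z/b&&\text{on }\operatorname{Re}\zeta=h/2 .
\end{aligned} \tag{13}
$$

The second line holds because $h-\zeta=\bar\zeta$ there.

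Since $z$ has a double zero at the pole of $\tilde z$, both $z\tilde z$ and $W=\tilde zz'-\tilde z'z$ are holomorphic on the closed annulus. Differentiating (13) along the two boundary lines shows that $W$ is real on both. By the maximum principle for $\operatorname{Im}W$, it is constant. At $\zeta=h/2$ we have $\tilde z'=0$ and $\tilde z,z'<0$, so this constant is positive. Choose $A$ so that $W=4/h$, and let $C_*$ be the maximum of $|z|$ on the annulus.

*Two harmonic majorants.* Put $H(\zeta)=1-2\operatorname{Re}\zeta/h$ and

$$
U=\tfrac12\operatorname{Re}\{(\tilde z-z)z\}-H,\qquad V=\tfrac12\operatorname{Re}\{(z-\tilde z)\tilde z\}+H .
$$

Substituting (13) gives

$$
\begin{array}{lll}
U=-1-z^2/(4\omega),&V=1+Q^*(\tilde z)&\text{on }\operatorname{Re}\zeta=0,\ \zeta\neq 0,\\[2pt]
U=Q(z),&V=\tilde z^2/(2\rho_0^2)&\text{on }\operatorname{Re}\zeta=h/2 .
\end{array} \tag{14}
$$

On the real interval $(0,h/2)$, the identity $W=4/h$ gives

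$$U'=(\tilde z-z)z',\qquad V'=(z-\tilde z)\tilde z'.$$

There $z'<0$ and $\tilde z'>0$, because $Z$ is increasing and strictly convex. By (5), $\tilde z-z$ changes sign only at $t_*$, from negative to positive. Hence

$$
\max_{0<t\le h/2}U(t)=-H(t_*)=-\alpha,\qquad\max_{0<t\le h/2}V(t)=H(t_*)=\alpha. \tag{15}
$$

*Proof of (i).* By (14), the subharmonic function $\log|F(\sqrt L\,z)|-LU$ is nonpositive on the boundary. It is therefore nonpositive throughout the annulus. The map $z$ sends $[0,h/2]$ onto $[z(h/2),0]$, so (15) proves (i) for $\sqrt L\,z(h/2)\le x\le0$. For smaller $x$,

$$\log|F(x)|\le Q(x)\le LU(h/2)\le-\alpha L.$$

*Proof of (ii).* By (14), the subharmonic function

$$G=\log|F(\sqrt L\,\tilde z)|-LV$$

is nonpositive on the boundary away from $\zeta=0$. It is also bounded above. Indeed,

$$
Q^*(\tilde z)-V=\frac{\omega}{2\omega-1}(\operatorname{Re}\tilde z)_+^2-\tfrac12\operatorname{Re}(z\tilde z)-H .
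$$

Here $z\tilde z$ is bounded. By (12), $\operatorname{Re}\tilde z$ is bounded above, because $\operatorname{Re}(e^\zeta-1)^{-1}\ge-1/2$ on the annulus.

Apply the maximum principle to $G+\delta\log|e^\zeta-1|$ and let $\delta\downarrow0$. This gives $G\le0$. The map $\tilde z$ sends $(0,h/2]$ onto $(-\infty,\tilde z(h/2)]$, so (15) proves (ii) for $x\le\sqrt L\,\tilde z(h/2)$. For the remaining $x\le0$,

$$\log|F(x)|\le x^2/(2\rho_0^2)\le LV(h/2)\le\alpha L.\qquad∎$$
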